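# From Training Prior to Test Prior: A Square-Root Transfer Law for Bayes-Optimal Q-Target Policies in Bandits and Episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-target pretraining (Lin et al., 2026) fits a context-conditioned Q-function whose exact solution is Bayes-optimal for the training tasks. Its guarantee under task shift multiplies the training regret by a bound $\mathcal C$ on the density ratio between the test and training priors. We determine how far this can be improved in the worst case. Suppose that the environment resets between rounds, rewards have mean in $[0,1]$ and variance at most one, and regret $\rho\sqrt m$ over $m$ rounds is achievable uniformly over tasks, with $\rho\ge1$. Then, for any training prior, every policy within $\varepsilon$ of Bayes-optimal has test regret at most $34\rho\sqrt{\mathcal CT}+3\mathcal C\varepsilon$ over $T$ rounds. This is tight up to constants for multi-armed bandits, and up to logarithms for finite-action linear bandits and for tabular MDPs whose episodes are at least logarithmically long. Without resets, the linear factor is necessary. We also ask whether mixing uniformly random tasks into training protects against every test task. For Gaussian bandits with two arms and a half-uniform prior, the worst-case regret of the exact solution is $\widetilde\Theta(T^{5/6})$. With four arms, there are a fixed half-uniform prior and a fixed task on which it is linear in $T$.

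## 1 Introduction

In-context reinforcement learning trains one sequence model on many tasks and deploys it, with frozen weights, on a new task (Laskin et al., 2023; Lee et al., 2023). The model explores as much as its training distribution makes worthwhile. If a kind of task is rare in training and common in deployment, it may explore too little.

Lin et al. (2026) introduce Q-Target Pretrained Transformers (QTPT), which learn from Bellman targets instead of logged actions. Their final bound, Proposition 3.5 of that paper, handles task shift through the inequality

$$
\mathsf{Subopt}_{\Lambda_{\rm test}}(\pi)\le \mathcal C\cdot \mathsf{Subopt}_{\Lambda_{\rm train}}(\pi)
\qquad\text{when}\qquad \frac{d\Lambda_{\rm test}}{d\Lambda_{\rm train}}\le\mathcal C, \tag{1}
$$

and they list distribution shift as a direction for further study. Suboptimality is measured against an agent that knows the task. In an $A$-armed bandit the training term can therefore be of order $\sqrt{AT}$ even with unlimited data. Inequality (1) then gives $\mathcal C\sqrt{AT}$, which is vacuous once $\mathcal C$ reaches $\sqrt{T/A}$.

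Inequality (1) holds for every policy and uses nothing about Q-targets. We use the fact that they aim at the Bayes-optimal policy. Such a policy cannot lose much on a rare set of tasks, because a short probe would detect the loss and repair it at a profit. This gives regret $O(\sqrt{\mathcal CAT})$, which is sublinear whenever $\mathcal C=o(T/A)$. The probe appears only in the proof. The deployed policy is unchanged and does not know $\mathcal C$.

This paper makes three contributions.

1. We prove the square-root transfer bound for every task class with resets, bounded reward means and variances, and square-root minimax regret. The training prior is arbitrary, and no logarithmic factor is lost.

2. We show that no further worst-case improvement is possible. For Bernoulli or Gaussian $A$-armed bandits, the worst test regret of an $\varepsilon$-optimal policy is $\Theta(\min\{T,\sqrt{\mathcal CAT}+\mathcal C\varepsilon\})$. A two-task example shows that resets are needed.

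3. We study Gaussian bandits whose training prior contains a uniform component of weight $\beta$. For two arms and $T^{-1/2}\le\beta\le1/2$, the worst single-task regret of the exact Q-target policy is $\widetilde\Theta(\beta^{-1/3}T^{5/6})$. For fixed $\beta<1$, it is $\Omega(T/\log^2T)$ with three arms and $\Omega(T)$ with four or more.

### 1.1 Related Work

**Task Shift in In-Context Learning.** Lee et al. (2023) bound the test regret of supervised pretraining in tabular MDPs with a factor linear in $\mathcal C$. Russo et al. (2026) use density-ratio and $\chi^2$ changes of measure for in-context pure exploration. These transfer steps, like (1), apply to any frozen policy. We know of no earlier square-root bound for Bayes-optimal policies under arbitrary priors.

**Prior Sensitivity.** The closest result is due to Liu and Li (2016). For two arms and two models with bounded likelihood ratios, they show that Thompson sampling has regret $O(\sqrt{T/p})$ on a model of prior mass $p$. They prove a matching lower bound and conjecture the same order for more general model sets. Corollary 3.3 establishes that order in general for the Bayes-optimal policy. It does not settle their conjecture about Thompson sampling. Simchowitz et al. (2021) bound sensitivity by the total variation distance between the priors, which can be close to one in our setting.

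**Bayes-Optimal Bandit Policies.** Lattimore (2016) proves logarithmic frequentist regret for the Bayes-optimal policy with two Gaussian arms, under a flat prior and, asymptotically, under independent Gaussian priors. Our examples show that full support alone does not give such guarantees. Incomplete learning is classical under discounting (Rothschild, 1974), but our objective is undiscounted and the horizon is known.

**Techniques.** Comparing learners through their realized rewards is related to regret balancing (Abbasi-Yadkori et al., 2020) and to the multiscale tests of Wei and Luo (2021). We use such a comparison to constrain the optimal policy itself. Our $\sqrt{\mathcal CAT}$ lower bound adapts the trade-off of Lattimore (2015) and the instance of Liu and Li (2016). Its MDP version uses the construction of Domingues et al. (2021). Section 3.4 draws on tests of power one (Robbins, 1970), the effect of a prior atom (Lindley, 1957), and inverse probabilities of optimism (Agrawal and Goyal, 2013).

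## 2 Model Setting

### 2.1 Preliminaries

Let $\mathcal M$ be a class of tasks with a common finite decision set $\mathcal A$. In round $t\le T$, the agent sees the context $x_t$ of earlier decisions and observations, chooses $a_t$, and receives an observation $o_t$. The environment *resets*: given the task $M$ and the past, the law of $o_t$ depends only on $(M,a_t)$. The observation includes a reward $r_t$ with mean $\mu_M(a_t)$. Policies may be randomized.

With $v_M=\max_a\mu_M(a)$, the suboptimality gap, or regret, is

$$
\mathsf{Subopt}_M(\pi)=\mathbb E_M^\pi\sum_{t=1}^T\big(v_M-\mu_M(a_t)\big),
\qquad
\mathsf{Subopt}_\Lambda(\pi)=\int \mathsf{Subopt}_M(\pi)\,\Lambda(dM).
$$

This covers multi-armed and linear bandits. It also covers $K$ episodes of an $H$-step MDP with $S$ states, $A$ actions, step-dependent dynamics and rewards in $\{0,1\}$. There a round is an episode, a decision is a deterministic rule for acting within it, and the reward is the return divided by $H$. We report MDP regret without this normalization.

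### 2.2 Algorithm

QTPT regresses $Q_t(x_t,a_t)$ on the detached target $r_t+\max_{a'}Q_{t+1}(x_{t+1},a')$, with $Q_{T+1}=0$, and then acts greedily. Suppose that the behavior policy depends only on the context and gives every action positive probability. Its action probabilities cancel in Bayes' rule, so the unrestricted population regression solves

$$
Q_t(x,a)=\int \mathbb E_{M,a}\Big[r+\max_{a'}Q_{t+1}\big((x,a,o),a'\big)\Big]\,\Lambda_{\rm train}(dM\mid x). \tag{2}
$$

This is the Bayes-adaptive Bellman equation (Duff, 2002). An *exact Q-target policy* is greedy for (2), with any measurable tie-breaking rule. By backward induction it minimizes $\mathsf{Subopt}_{\Lambda_{\rm train}}$. After any context, its continuation is also optimal for the posterior and the remaining horizon.

### 2.3 Analysis Framework

We split the training gap as

$$
\mathsf{Subopt}_{\Lambda_{\rm train}}(\pi)
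=\underbrace{\inf_{\pi'}\mathsf{Subopt}_{\Lambda_{\rm train}}(\pi')}_{\text{Bayes Regret}}
+\underbrace{\varepsilon(\pi)}_{\text{Pretraining Error}} .
$$

A policy is *$\varepsilon$-optimal* if $\varepsilon(\pi)\le\varepsilon$, and *Bayes-optimal* if $\varepsilon(\pi)=0$. Finite data, limited capacity and imperfect optimization all enter through $\varepsilon$. Inequality (1) multiplies both terms by $\mathcal C$, but we will see that their worst cases scale differently.

Below, $c,c'$ are positive absolute constants that may change from line to line. The notations $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

## 3 Main Analysis and Results

Proposition 3.2 gives the upper bound, Propositions 3.4 and 3.5 give lower bounds, and Proposition 3.6 states the resulting rates. All proofs are in Appendix A.

**Assumption 3.1 (Bounded Moments and Learnability).**

(a) Every reward has mean in $[0,1]$ and variance at most $1$.

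(b) There is $\rho\ge1$ such that, for each $m\le T$, some $m$-round policy $\mathsf B_m$ has regret at most $\rho\sqrt m$ in every $M\in\mathcal M$.

Condition (b) concerns only the task class. We use three published cases, with 1-sub-Gaussian noise in the first two.

- For $A$ arms, MOSS has regret at most $39\sqrt{Am}+A$ (Lattimore and Szepesvári, 2020, Theorem 9.1). Regret is also at most $m$, so $\rho=40\sqrt A$ is valid.
- For a $d$-dimensional linear bandit with $A$ fixed actions, phased elimination has regret $O(\sqrt{dm\log(Am)})$ (ibid., Theorem 22.1). Thus $\rho=O(\sqrt{d\log(AT)})$.
- For tabular MDPs, regret $\widetilde O(\sqrt{H^3SAm})$ is achievable for every number $m\ge1$ of episodes (Zhang et al., 2024). After normalization, $\rho=\widetilde O(\sqrt{HSA})$.

### 3.1 Upper Bound under Task Shift

**Proposition 3.2 (Square-Root Transfer).** *Under Assumption 3.1, let $\pi$ be $\varepsilon$-optimal for $\Lambda_{\rm train}$. If $d\Lambda_{\rm test}/d\Lambda_{\rm train}\le\mathcal C$, then*

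$$
\mathsf{Subopt}_{\Lambda_{\rm test}}(\pi)\le 34\rho\sqrt{\mathcal CT}+3\mathcal C\varepsilon .
$$

One policy satisfies this bound simultaneously for all $\mathcal C$ and all such test priors. Up to a constant, the first term is $\mathcal C$ times the regret $\rho\sqrt{T/\mathcal C}$ of a probe of length $T/\mathcal C$.

**Corollary 3.3 (Single Tasks and Unbounded Ratios).** *Under Assumption 3.1, every Bayes-optimal policy satisfies*

$$
\mathsf{Subopt}_M(\pi)\le34\rho\sqrt{\frac{T}{\Lambda_{\rm train}(\{M\})}}
$$

*at each atom $M$ of $\Lambda_{\rm train}$. For every $\Lambda_{\rm test}\ll\Lambda_{\rm train}$, it also satisfies*

$$
\mathsf{Subopt}_{\Lambda_{\rm test}}(\pi)\le34\rho\sqrt{\big(1+\chi^2(\Lambda_{\rm test}\|\Lambda_{\rm train})\big)\,T\log(eT)} .
$$

### 3.2 Lower Bounds under Task Shift

**Proposition 3.4 (Lower Bound in Bandits).** *Consider $A\ge2$ arms with Bernoulli or unit-variance Gaussian rewards and means in $[0,1]$.*

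*(a) Let $\mathcal C\ge9$ and $0<R\le\frac1{12\mathcal C}\min\{T,\sqrt{\mathcal CAT}\}$. There are priors with density ratio at most $\mathcal C$ for which every Bayes-optimal policy has training regret at most $R$ and test regret at least $\mathcal CR/16$.*

*(b) Let $\mathcal C\ge1$ and $\varepsilon\ge0$. There are priors with density ratio at most $\mathcal C$ and an $\varepsilon$-optimal policy with test regret at least $\min\{T/4,\mathcal C\varepsilon\}$.*

For $9\le\mathcal C\le T/A$, this locates the point where (1) stops being sharp. It is attained up to a constant while the training regret is below order $\sqrt{AT/\mathcal C}$. Beyond that point, Proposition 3.2 caps the test regret.

**Proposition 3.5 (Resets Are Necessary).** *Let $2\le\mathcal C\le\sqrt T$. There are two MDPs without resets, with rewards in $[0,1]$, on which one policy has regret at most $\sqrt m$ at every horizon $m\le T$. Yet, for some priors on them with density ratio at most $\mathcal C$, every Bayes-optimal policy has test regret $\mathcal C\sqrt T/6$.*

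The model of Lin et al. (2026) permits such MDPs. The linear factor is therefore unavoidable in its full generality, although it improves for bandits and repeated episodes.

### 3.3 Final Bound

Let $\mathfrak R(\mathcal C,\varepsilon)$ be the supremum of the test regret over all pairs of priors with density ratio at most $\mathcal C$ and all $\varepsilon$-optimal policies.

**Proposition 3.6 (Worst-Case Transfer).** *The following hold for all $\mathcal C\ge1$, $\varepsilon\ge0$ and numbers of rounds.*

*(a) For Bernoulli or unit-variance Gaussian bandits with $A\ge2$ arms and means in $[0,1]$,*

$$
\mathfrak R(\mathcal C,\varepsilon)=\Theta\big(\min\{T,\ \sqrt{\mathcal CAT}+\mathcal C\varepsilon\}\big).
$$

*(b) For linear bandits with unit Gaussian noise and means in $[0,1]$, in the worst case over sets of at most $A$ actions in $\mathbb R^d$, where $A\ge d\ge2$,*

$$
\mathfrak R(\mathcal C,\varepsilon)=\widetilde\Theta\big(\min\{T,\ \sqrt{\mathcal CdT}+\mathcal C\varepsilon\}\big).
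$$

*(c) For $K$ episodes of a tabular MDP with $S\ge4$, $A\ge2$ and $H\ge4\log_2S$,*

$$
\mathfrak R(\mathcal C,\varepsilon)=\widetilde\Theta\big(\min\{HK,\ \sqrt{\mathcal CH^3SAK}+\mathcal C\varepsilon\}\big).
$$

### 3.4 When Randomizing the Training Tasks Helps

A natural precaution is to mix random tasks into training. Consider unit-variance Gaussian bandits with mean vector $\theta\in[0,1]^A$, and let $U$ be uniform on this cube. If $\Lambda_{\rm train}\ge\beta U$, Proposition 3.2 gives Bayes-optimal policies regret $O(\sqrt{AT/\beta})$ for every test prior whose density is bounded by a constant. On individual tasks the protection is much weaker.

**Proposition 3.7 (Two Arms).** *Let $A=2$.*

*(a) If $T\ge2$, $0<\beta\le1$ and $\Lambda_{\rm train}\ge\beta U$, every exact Q-target policy satisfies*

$$
\sup_{\theta\in[0,1]^2}\mathsf{Subopt}_\theta(\pi)\le c\,\beta^{-1/3}T^{5/6}\log^2(T/\beta).
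$$

*(b) If $T$ exceeds an absolute constant and $T^{-1/2}\le\beta\le1/2$, there are tasks $\theta^0,\theta^1$, depending on $T$ and $\beta$, such that every Bayes-optimal policy for $(1-\beta)\delta_{\theta^0}+\beta U$ satisfies*

$$
\mathsf{Subopt}_{\theta^1}(\pi)\ge c'\beta^{-1/3}T^{5/6}/\log T .
$$

**Proposition 3.8 (Three or More Arms).** *Fix $\beta\in(0,1)$. Let*

$$
\theta^0=(\tfrac12,\dots,\tfrac12,\tfrac12-\Delta),\qquad \theta^1=(\tfrac12,\dots,\tfrac12,\tfrac12+\Delta),
$$

*and let $\pi$ be Bayes-optimal for $(1-\beta)\delta_{\theta^0}+\beta U$ at horizon $T$. There are $c_\beta>0$ and $T_\beta$, depending only on $\beta$, such that for $T\ge T_\beta$:*

*(a) If $A=3$ and $\Delta=1/(4\log^2T)$, then $\mathsf{Subopt}_{\theta^1}(\pi)\ge c_\beta T/\log^2T$.*

*(b) If $A\ge4$ and $\Delta=1/4$, then $\mathsf{Subopt}_{\theta^1}(\pi)\ge c_\beta T$.*

In (b), neither the prior nor the test task depends on $T$, and the atom may have arbitrarily small mass. One repeated training task is enough to cause linear regret at an interior point of a prior with full support.

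The reason is that the agent can check for the familiar task $\theta^0$ by pulling its tied optimal arms, which costs nothing in that task. A uniformly drawn task imitates $j$ tied arms for $n$ pulls each with probability $\widetilde O(n^{-j/2})$. This is summable when $j\ge3$. The optimal policy then pulls the last arm only $O(1)$ times in expectation under $\theta^0$, too few to tell it reliably from $\theta^1$.

## 4 Limitations

We do not bound $\varepsilon$ in terms of the number of trajectories or the size of the Transformer. Softmax and discounted backups are covered only through their value of $\varepsilon$. The constants are not optimized and are uninformative at horizons of a few hundred.

Section 3.4 concerns exact optima and Gaussian rewards, and Proposition 3.8 uses an atom with tied optimal arms. Logarithmic gaps remain for two and three arms.

## 5 Conclusion and Future Work

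Under Assumption 3.1, a density ratio $\mathcal C$ multiplies the worst-case exploration cost of a Q-target policy by $O(\sqrt{\mathcal C})$ and its pretraining error by $O(\mathcal C)$. Both factors are attained in multi-armed bandits. Uniformly randomized training tasks protect against diffuse shifts but can leave linear regret on single tasks.

It remains open whether the worst case with three arms and a half-uniform prior is $o(T)$. We also do not know whether the logarithm in Corollary 3.3 is needed for multi-armed bandits.

## A Proofs

For a run of $\pi$ on a task $M$, write

$$
G_t=\sum_{s\le t}\big(v_M-\mu_M(a_s)\big),\qquad
\widehat G_t=tv_M-\sum_{s\le t}r_s,\qquad
X=\max_{t\le T}|G_t-\widehat G_t| .
$$

The increments of $G_t$ lie in $[0,1]$. Given $M$, the process $G_t-\widehat G_t$ is a martingale whose increments have variance at most one. Doob's inequality gives $\mathbb E[X^2\mid M]\le4T$.

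### A.1 Proofs Related to the Upper Bound

**Lemma A.1 (Regret on Rare Events).** *Under Assumption 3.1, let $M\sim\Lambda$ and let $\pi$ be $\varepsilon$-optimal for $\Lambda$. Let $Z\in[0,1]$ be any function of $M$ and the run, with $\mathbb EZ\le p\le1$. Then*

$$
\mathbb E[ZG_T]\le34\rho\sqrt{pT}+3\varepsilon .
$$

*Proof.* If $pT<1$, then $\mathbb E[ZG_T]\le pT\le\sqrt{pT}$. Otherwise set

$$
m=\lceil pT\rceil\le\min\{2pT,T\},\qquad y=\frac{8\rho T}{\sqrt m}.
$$

Let $J\ge0$ be the least integer with $4^Jm\ge T$. Put $m_j=4^jm$ for $j<J$, and $m_J=T$. Then $\sum_{j\le J}\sqrt{m_j}\le3\sqrt T$.

**Step 1 (A Comparison Policy).** Given $M$, draw independently a full run of $\pi$ and one run of each $\mathsf B_{m_j}$, which we call *probe $j$*. The rewards $r_s$ below always belong to the run of $\pi$. The average reward of probe $j$ is $\hat v_j=v_M-g_j+e_j$, where $g_j\ge0$ is its average gap and $e_j$ its average noise. Assumption 3.1 gives

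$$
\mathbb E[g_j\mid M]\le\rho/\sqrt{m_j},\qquad \mathbb E[e_j^2\mid M]\le1/m_j. \tag{3}
$$

Interleave the runs as follows, starting with probe $0$. Suppose that the last completed probe is $j<J$ and that $t<T$ rounds of $\pi$ have been played.

- If $t\hat v_j-\sum_{s\le t}r_s\le2y$, play round $t+1$ of $\pi$.
- Otherwise, play all of probe $j+1$.

Stop when probe $J$ or round $T$ of $\pi$ is complete. Let $\tau$ be the number of rounds of $\pi$ played.

Each component sees only its own observations, and the schedule uses only rounds already played. Because the environment resets, the procedure can be executed online with the same law. It lasts at least $T$ rounds, so its first $T$ rounds define a policy $\pi'$.

Given $M$, the event that probe $j$ is played is independent of that probe's outcomes. Since gaps are nonnegative,

$$
\mathsf{Subopt}_\Lambda(\pi')\le\mathbb EG_\tau+\Phi,\qquad
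\Phi=\sum_{j=0}^J\mathbb P(\text{probe $j$ is played})\,\rho\sqrt{m_j}.
$$

The $\varepsilon$-optimality of $\pi$ therefore implies

$$
\mathbb E[G_T-G_\tau]\le\Phi+\varepsilon. \tag{4}
$$

**Step 2 (Cost of the Probes).** Probe $j+1$ is played only if $t(\hat v_j-v_M)+\widehat G_t>2y$ for some $t<T$. This forces $e_j>y/T$ or $G_T+X>y$. By (3), for $j<J$,

$$
\mathbb P(e_j>y/T)\le\frac{T^2}{m_jy^2}\le\frac{4^{-j}}{64}.
$$

Comparison with $\mathsf B_T$ gives $\mathbb EG_T\le\rho\sqrt T+\varepsilon$. Markov's inequality then gives $\mathbb P(G_T+X>y)\le(3\rho\sqrt T+\varepsilon)/y$. Hence

$$
\Phi\le\rho\sqrt m+\rho\sqrt m\sum_{j\ge0}\frac{2^{j+1}4^{-j}}{64}
+3\rho\sqrt T\,\frac{3\rho\sqrt T+\varepsilon}{y}
\le\frac{35}{16}\rho\sqrt m+\frac38\varepsilon. \tag{5}
$$

**Step 3 (Detection of Large Regret).** Let $F$ be the event that $\hat v_j\ge v_M-y/T$ for all $j<J$. By (3), $\mathbb E[(v_M-\hat v_j)_+\mid M]\le2\rho/\sqrt{m_j}$. Thus

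$$
\mathbb P(F^c\mid M)\le\frac Ty\sum_{j\ge0}\frac{2\rho}{2^j\sqrt m}=\frac12 .
$$

Let $\sigma$ be the first $t$ with $\widehat G_t>3y$, or $T$ if there is none. On $F$, round $t+1$ of $\pi$ is played only if $\widehat G_t\le3y$, so $\tau\le\sigma$. Given $M$, the event $F$ is independent of the full run of $\pi$. Consequently

$$
\mathbb E[G_T-G_\tau]\ge\mathbb E[\mathbf 1_F(G_T-G_\sigma)]\ge\tfrac12\mathbb E[G_T-G_\sigma]. \tag{6}
$$

**Step 4 (Conclusion).** Since $\widehat G_{\sigma-1}\le3y$, we have $G_\sigma\le3y+X+1$. Cauchy–Schwarz gives $\mathbb E[ZX]\le2\sqrt{pT}$. Using (4)–(6),

$$
\begin{aligned}
\mathbb E[ZG_T]&\le\mathbb E[ZG_\sigma]+\mathbb E[G_T-G_\sigma]\\
&\le p(3y+1)+2\sqrt{pT}+2\Phi+2\varepsilon\\
&\le\Big(24+1+2+\tfrac{35\sqrt2}{8}\Big)\rho\sqrt{pT}+\tfrac{11}4\varepsilon .
\end{aligned}
$$

The bracket is less than $34$. ∎

#### A.1.1 Proof of Proposition 3.2

Take $Z=\mathcal C^{-1}\frac{d\Lambda_{\rm test}}{d\Lambda_{\rm train}}(M)$ and $p=1/\mathcal C$ in Lemma A.1. The test regret equals $\mathcal C\,\mathbb E[ZG_T]$. ∎

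#### A.1.2 Proof of Corollary 3.3

The first claim is Proposition 3.2 with $\Lambda_{\rm test}=\delta_M$.

For the second, put $b=34\rho\sqrt T$. Lemma A.1 with $Z=\mathbf 1\{G_T\ge x\}$ and $p=\mathbb EZ$ gives $px\le b\sqrt p$. Hence $\mathbb P(G_T\ge x)\le b^2/x^2$. Since $G_T\le T$ and $b\ge\sqrt T$,

$$
\mathbb EG_T^2\le\int_0^T2x\min\{1,b^2/x^2\}\,dx\le b^2\log(eT).
$$

Apply Cauchy–Schwarz to the product of $G_T$ and the density ratio. ∎

### A.2 Proofs Related to the Lower Bounds

Fix $0<\Delta\le1/4$ and $1\le k<A$. Let $\theta^0$ have $k$ *low* arms of mean $\frac12-\Delta$, and let its other arms have mean $\frac12$. For $j\le k$, obtain $\theta^j$ by raising the $j$th low arm to $\frac12+\Delta$. Write $R_j=\mathsf{Subopt}_{\theta^j}(\pi)$. The next lemma is a standard change of measure.

**Lemma A.2.** *For Bernoulli or unit-variance Gaussian rewards, every policy satisfies*

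$$
\frac1k\sum_{j=1}^kR_j\ge\frac{T\Delta}4\exp\Big(-\frac{16\Delta R_0}k\Big)-\frac{R_0}k .
$$

*Proof.* Let $N_j$ count the pulls of the $j$th low arm, so that $R_0=\Delta\sum_j\mathbb E_0N_j$. The divergence between its two reward laws is $2\Delta^2$ in the Gaussian case and $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$ in the Bernoulli case. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le16\Delta^2\mathbb E_0N_j$.

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Therefore

$$
\Delta\mathbb E_0N_j+R_j\ge\frac{T\Delta}2\big[\mathbb P_0(N_j>T/2)+\mathbb P_j(N_j\le T/2)\big]\ge\frac{T\Delta}4e^{-16\Delta^2\mathbb E_0N_j}.
$$

Average over $j$ and apply Jensen's inequality. ∎

#### A.2.1 Proof of Proposition 3.4

Take $k=A-1\ge A/2$. Let $\Lambda_{\rm test}$ be uniform on $\theta^1,\dots,\theta^k$, and let

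$$
\Lambda_{\rm train}=(1-1/\mathcal C)\,\delta_{\theta^0}+\Lambda_{\rm test}/\mathcal C .
$$

The policy $\pi_0$ that always pulls the arm of mean $\frac12$ has training regret $T\Delta/\mathcal C$ and test regret $T\Delta$.

(a) Put $\Delta=\mathcal CR/T\le\frac1{12}\min\{1,\sqrt{\mathcal CA/T}\}$. A Bayes-optimal policy has training regret at most that of $\pi_0$, which is $R$. Hence

$$
R_0\le\frac{T\Delta}{\mathcal C-1}\le\frac{9T\Delta}{8\mathcal C}\le\frac{T\Delta}8,
\qquad
\frac{16\Delta R_0}{k}\le\frac{36T\Delta^2}{\mathcal CA}\le\frac14 .
$$

By Lemma A.2, its test regret is at least $T\Delta(\frac3{16}-\frac18)=\mathcal CR/16$.

(b) Put $\Delta=1/4$ and $q=\min\{1,4\mathcal C\varepsilon/T\}$. Run $\pi_0$ with probability $q$, and a Bayes-optimal policy otherwise. The pretraining error is at most $qT/(4\mathcal C)\le\varepsilon$, and the test regret is at least $qT/4$. ∎

#### A.2.2 Proof of Proposition 3.5

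Let $\delta=1/(2\sqrt T)$. The first action irreversibly selects a safe or a risky branch. In every round, including the first, the safe branch pays $\frac12$. The risky branch pays $\frac12+\delta$ in $M_0$ and $\frac12-\mathcal C\delta/3$ in $M_1$. Choosing the safe branch loses at most $m\delta\le\sqrt m$ over $m$ rounds.

Give $M_1$ training mass $1/\mathcal C$ and test mass $1$. Under the training prior, the risky branch has per-round advantage $(1-1/\mathcal C)\delta-\delta/3>0$. Every Bayes-optimal policy takes it and loses $T\mathcal C\delta/3=\mathcal C\sqrt T/6$ in $M_1$. ∎

#### A.2.3 Proof of Proposition 3.6

The upper bounds follow from Proposition 3.2, the stated values of $\rho$, and the trivial bound on regret.

For (a), take the largest allowed $R$ in Proposition 3.4(a). This gives $\frac1{192}\min\{T,\sqrt{\mathcal CAT}\}$ when $\mathcal C\ge9$. When $\mathcal C<9$, use the training prior constructed for $\mathcal C=9$ as both priors, which loses at most a further factor $9$. Taking the maximum with Proposition 3.4(b) proves (a).

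Part (b) follows by taking the standard basis of $\mathbb R^d$ as the action set.

For (c), let $\bar H=\lfloor H/4\rfloor\ge H/8$. Let $\ell$ be the largest power of two with $2\ell+2\le S$, so that $\ell\ge S/8$. Use a waiting state, a complete binary tree with $\ell$ leaves, and two absorbing states, good and bad.

The agent leaves the waiting state for the root at a step $h\le\bar H$ of its choice. It descends deterministically to a leaf of its choice and takes an action $a$ there. It then enters the good state with probability $\theta_{h,\text{leaf},a}$, and the bad state otherwise. Absorption occurs by step $\bar H+\log_2\ell+2\le H-\bar H+1$. The good state pays $1$ in each of the last $\bar H$ steps, and all other rewards are zero.

An episode thus has exactly the information and payoff of one pull in a Bernoulli bandit with $\bar H\ell A\ge HSA/64$ arms, with rewards multiplied by $\bar H$. Apply (a) with $K$ rounds and error $\varepsilon/\bar H$. ∎

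### A.3 Proofs Related to Randomized Training Tasks

#### A.3.1 Proofs of Propositions 3.7(b) and 3.8

Use $\theta^0,\theta^1$ from Appendix A.2 with $k=1$, the last arm being the low one. Draw each arm's reward sequence in advance, and let $\hat\mu_{a,n}$ be the average of the first $n$ rewards of arm $a$. For $n\ge1$, define

$$
b_n=\sqrt{6\log(n+2)/n},\qquad E_{a,n}=\{|\hat\mu_{a,n}-\theta_a^0|\le b_n\}.
$$

Let $b_0=1$, and let $E_{a,0}$ be the sure event.

A *schedule* is a fixed sequence of $T$ pulls that uses at most three arms. An *alarm* occurs as soon as some arm $a$ has been pulled $n$ times and $E_{a,n}$ fails. Under $\theta^0$, the alarm probability is at most $6\sum_{n\ge1}(n+2)^{-3}<1/2$.

**Lemma A.3 (Restart Inequality).** *Let a schedule have total regret $g$ in $\theta^0$. Let $\Gamma$ be its expected regret under $U$ when it is stopped at the alarm. Every Bayes-optimal policy $\pi$ for $(1-\beta)\delta_{\theta^0}+\beta U$ satisfies*

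$$
R_0\le2g+\frac{2\beta}{1-\beta}\,\Gamma .
$$

*Proof.* Let $\pi'$ follow the schedule until the alarm, and then run $\pi$ from an empty context for the remaining rounds. Truncating a run cannot increase its regret. Hence

$$
\mathsf{Subopt}_{\theta^0}(\pi')\le g+R_0/2,\qquad
\mathsf{Subopt}_U(\pi')\le\Gamma+\mathsf{Subopt}_U(\pi).
$$

Compare $\pi$ with $\pi'$ under the mixture and cancel $\beta\,\mathsf{Subopt}_U(\pi)$. This gives $(1-\beta)R_0\le(1-\beta)(g+R_0/2)+\beta\Gamma$, which rearranges to the claim. ∎

Under $U$ the arms are independent and each mean has density at most one. Conditioning on the average noise, whose expected absolute value is at most $n^{-1/2}\le b_n$, gives

$$
\mathbb P_U(E_{a,n})\le2b_n,\qquad
\mathbb E_U\big[|\theta_a-\theta_a^0|\,\mathbf 1_{E_{a,n}}\big]\le4b_n^2. \tag{7}
$$

Both bounds also hold for $n=0$. Put $\lambda=\log T$, with $T\ge3$. For $1\le N\le T$,

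$$
b_N\le3,\qquad \sum_{n<N}b_n\le c\sqrt{N\lambda},\qquad\sum_{n<T}b_n^2\le c\lambda^2,\qquad\sum_{n\ge0}b_n^3\le c .
$$

**Four or more arms.** Cycle through arms $1,2,3$, so that $g=0$. Cycle $n+1$ starts before the alarm only on $E_{1,n}\cap E_{2,n}\cap E_{3,n}$. Hence $\Gamma\le3\sum_n(2b_n)^3\le c$. Lemma A.3 gives $R_0\le r_\beta:=c\beta/(1-\beta)$. With $\Delta=1/4$, Lemma A.2 gives

$$
R_1\ge\frac T{16}e^{-4r_\beta}-r_\beta .
$$

This proves Proposition 3.8(b).

**Three arms.** Alternate between arms $1$ and $2$. Then $g=0$ and $\Gamma\le2\sum_{n<T}(2b_n)^2\le c\lambda^2$. After enlarging the constant in $r_\beta$, we have $R_0\le r_\beta\lambda^2$. With $\Delta=1/(4\lambda^2)$,

$$
R_1\ge\frac T{16\lambda^2}e^{-4r_\beta}-r_\beta\lambda^2 .
$$

This proves Proposition 3.8(a).

**Two arms.** Put

$$
s=\beta^{1/3}T^{1/6}\in[1,T^{1/6}],\qquad N=\lceil\lambda s^2\rceil,\qquad\Delta=\frac1{4\lambda s}.
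$$

For large $T$ we have $N\le T$. Pull arm 2 for $N$ rounds and arm 1 afterwards. Then $g=N\Delta\le s$.

The first phase contributes at most $\sum_{n<N}2b_n\le c\lambda s$ to $\Gamma$. Pull $n+1$ of arm 1 precedes the alarm only on $E_{1,n}\cap E_{2,N}$. Its gap is at most $|\theta_1-\theta_1^0|+|\theta_2-\theta_2^0|$, because arm 1 is optimal in $\theta^0$. By (7) and independence, the second phase contributes at most

$$
\sum_{n<T}8b_nb_N(b_n+b_N)\le c\big(\lambda^2+\lambda^{3/2}\sqrt T/N\big).
$$

Now $\beta\sqrt T=s^3$, and $\beta\lambda\le c\beta^{1/3}T^{1/6}=cs$. It follows that $\beta\Gamma\le c\lambda s$. Since $\beta\le1/2$, Lemma A.3 gives $R_0\le c\lambda s$. Lemma A.2 yields

$$
R_1\ge\frac{T}{16\lambda s}e^{-4c}-c\lambda s\ge\frac{c'T}{\lambda s}
$$

for large $T$, because $\lambda^2s^2\le\lambda^2T^{1/3}=o(T)$. This proves Proposition 3.7(b). ∎

#### A.3.2 Proof of Proposition 3.7(a)

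We first show that an exact Q-target policy is unlikely to keep falling short of a reward level that its posterior considers attainable. Fix $u\in\mathbb R$ and define

$$
W_t=\Lambda_{\rm train}(v_M\ge u\mid x_{t+1}),\qquad Y_t=\sum_{s\le t}(u-r_s).
$$

For $w\in(0,1]$, put $B_w=72\rho\sqrt{T/w}$ and $\sigma_0^w=0$. Let $\sigma_{i+1}^w$ be the first $t\in(\sigma_i^w,T]$ with

$$
Y_t-Y_{\sigma_i^w}\ge B_w\quad\text{and}\quad W_t\ge w,
$$

or $\infty$ if there is none.

**Lemma A.4.** *Under Assumption 3.1, with $M\sim\Lambda_{\rm train}$, an exact Q-target policy satisfies $\mathbb P(\sigma_i^w<\infty)\le4^{-i}$.*

*Proof.* Let $F=\{\sigma_1^w<\infty\}$ and $Z=\mathbf 1_F\mathbf 1\{v_M\ge u\}$. Then

$$
p:=\mathbb EZ=\mathbb E[\mathbf 1_FW_{\sigma_1^w}]\ge w\,\mathbb P(F).
$$

When $Z=1$, we have $B_w\le Y_{\sigma_1^w}\le\widehat G_{\sigma_1^w}\le G_T+X$. Lemma A.1 and Cauchy–Schwarz give $pB_w\le36\rho\sqrt{pT}$. Thus $p\le w/4$, and so $\mathbb P(F)\le1/4$.

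Given the history at a finite $\sigma_i^w$, the continuation is Bayes-optimal for the posterior and has horizon at most $T$. The same argument bounds the conditional probability of $\sigma_{i+1}^w<\infty$ by $1/4$. ∎

Now let $A=2$, so that $\rho$ is an absolute constant. Fix a test task $\theta^*$, with arm 1 optimal, and write $\mathbb P_*,\mathbb E_*$ for probability and expectation under it. Fix $\Delta\in(0,1]$, and set $u=\theta_1^*-\Delta$ and $\underline W=\min_{t\le T}W_t$.

**Step 1 (Change of Measure).** Suppose that $\|\theta-\theta^*\|_\infty\le T^{-1/2}$. Under $\mathbb P_\theta$, each round multiplies the second moment of $d\mathbb P_*/d\mathbb P_\theta$ by at most $e^{1/T}$. Cauchy–Schwarz gives $\mathbb P_*(E)^2\le e\,\mathbb P_\theta(E)$ for every event $E$ of the history.

These $\theta$ have training mass at least $\beta/T$. Averaging over them and applying Lemma A.4 gives

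$$
\mathbb P_*(\sigma_i^w<\infty)\le\sqrt{eT/\beta}\;2^{-i}.
$$

Put $\kappa=\lceil\log_2(2T^3/\beta)\rceil$. By a union bound, outside an event of $\mathbb P_*$-probability at most $1/T$, we have $\sigma_\kappa^w=\infty$ for every $w=4^{-j}$ with $0\le j\le\lceil\log_4T\rceil$.

**Step 2 (Reduction to the Posterior).** Work outside that exceptional event. If $\underline W\ge1/T$, choose one of these $w$ with $\underline W/4\le w\le\underline W$. The condition $W_t\ge w$ then always holds.

The times $\sigma_i^w$ split the run into at most $\kappa$ intervals. A single increment of $Y$ is at most $1+2X$, so $Y$ rises by at most $B_w+1+2X$ on each interval. Since $G_T\le T\Delta+Y_T+X$,

$$
G_T\le T\Delta+\kappa\Big(144\rho\sqrt{T/\underline W}+1+3X\Big).
$$

This also holds if $\underline W<1/T$, because then $G_T\le T\le\sqrt{T/\underline W}$. The exceptional event contributes at most $1$ to the regret. Therefore

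$$
\mathsf{Subopt}_{\theta^*}(\pi)\le T\Delta+c\sqrt T\,\log(T/\beta)\;\mathbb E_*\big[\underline W^{-1/2}\big]. \tag{8}
$$

**Step 3 (Lower Bound on the Posterior).** Let $\xi_{a,n}$ be the sum of the first $n$ noise terms of arm $a$, and put $z_a=\max_{1\le n\le T}|\xi_{a,n}|/\sqrt n$. The variables $z_1,z_2$ are independent.

At a time $t$ with pull counts $N_1,N_2$, the likelihood ratio of $\theta^*+h$ to $\theta^*$ is

$$
\mathcal L(h)=\exp\sum_{a=1}^2\Big(h_a\xi_{a,N_a}-\tfrac12N_ah_a^2\Big).
$$

If $v_{\theta^*+h}<u$, then $h_1<-\Delta$. The inequality $zx-\frac12x^2\le\frac23z^2-\frac18x^2$, applied with $x=\sqrt{N_a}|h_a|$, gives

$$
\mathcal L(h)\le\exp\Big(\tfrac23(z_1^2+z_2^2)-\tfrac18N_1\Delta^2\Big).
$$

Next put $\eta=\Delta/\max\{1,\Delta\sqrt{N_1}\}$, and consider the box $|h_1|\le\eta$, $|h_2|\le T^{-1/2}$. Its intersection with the unit square has training mass at least $\beta\eta T^{-1/2}$. On this box, $v_{\theta^*+h}\ge u$ and $\mathcal L(h)\ge e^{-z_1-z_2-1}$.

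Apply Bayes' rule, together with $\max\{1,x\}e^{-x^2/8}\le2$ and $z\le z^2/12+3$. For every $t$,

$$
\frac1{W_t}\le1+\frac{2e^7\sqrt T}{\beta\Delta}\exp\Big(\tfrac34(z_1^2+z_2^2)\Big). \tag{9}
$$

**Step 4 (Conclusion).** Cover $[1,T]$ by $O(\log T)$ intervals $[n_0,8n_0/7]$. On each interval, the Gaussian maximal inequality bounds the probability that $|\xi_{a,n}|\ge x\sqrt n$ for some $n$ by $2e^{-7x^2/16}$. Since $7/16>3/8$, integrating the resulting tail bound gives $\mathbb E_*e^{3z_a^2/8}\le c\log T$.

By (9) and independence,

$$
\mathbb E_*\big[\underline W^{-1/2}\big]\le c\,T^{1/4}(\beta\Delta)^{-1/2}\log^2T .
$$

Substituting into (8) yields

$$
\mathsf{Subopt}_{\theta^*}(\pi)\le T\Delta+c\,(\beta\Delta)^{-1/2}T^{3/4}\log^3(T/\beta).
$$

Take $\Delta=\beta^{-1/3}T^{-1/6}\log^2(T/\beta)$. If this exceeds $1$, the claim follows instead from the trivial bound $T$. ∎
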